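\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathsf{prox}}
\DeclareMathOperator{\dom}{dom}
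\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{{\sffamily Random Block-Coordinate Forward-Backward Algorithm\\
with Infinitely Many Blocks: A Sharp Convergence Criterion}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the parallel random block-coordinate forward-backward algorithm still
minimizes a convex function when there are countably many blocks. Every block is updated
infinitely often, but the selection probabilities $p_1\geq p_2\geq\cdots$ tend to zero.
For smooth problems the answer is positive for every sampling. For composite problems it
depends on the sampling. With the usual blockwise stepsizes and boundedly many blocks per
iteration, the function values converge to the infimum on all problems if and only if
\[
\sum_{i\geq1}\Big(\frac{p_i}{p_i+p_{i+1}+\cdots}\Big)^{4/3}=+\infty .
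\]
So the probabilities must decay fast: all power laws fail, and $p_i\propto\exp(-i^\alpha)$
works exactly when $\alpha\geq1/4$. When the series converges, the algorithm stalls on a
Lipschitz smooth convex function over the nonnegative orthant of $\ell^2$, starting from a
point that differs from the unique minimizer in one coordinate. The criterion extends to
arbitrarily damped stepsizes.
\end{abstract}

\section{Introduction and problem setting}

The forward-backward algorithm is often formulated in a sequence space, with a penalty or a
constraint acting on each of infinitely many coefficients \cite{CW05,DDD04}. Its random
block-coordinate versions touch only finitely many coefficients per iteration, which makes
them natural for such problems. Their theory, however, assumes finitely many blocks
\cite{CP15,LX15,Nes12,QR16,RT16,TTR18}. This is so even in the analysis of Salzo and Villa
\cite{SV22}, where the blocks are infinite dimensional, the probabilities are arbitrary, and
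each block has its own stepsize. We determine what happens when this assumption is dropped.

Let $\HH=\bigoplus_{i\geq1}\HH_i$ be the Hilbert direct sum of a sequence of separable real
Hilbert spaces. Our problem is
\begin{equation}
\label{eq:problem}
\underset{x\in\HH}{\text{minimize}}\ \ F(x)=f(x)+h(x),\qquad h(x)=\sum_{i\geq1}h_i(x_i),
\end{equation}
under the hypotheses below.
\begin{enumerate}[label={\rm H\arabic*}]
\item\label{H1} $f\colon\HH\to\R$ is convex and Fr\'echet differentiable.
\item\label{H2} Each $h_i\colon\HH_i\to[0,+\infty]$ is convex and lower semicontinuous, and
$F_*:=\inf F$ is finite.
\item\label{H3} The sampling $\eps=(\eps_i)_{i\geq1}$ is a random sequence of zeros and ones,
with $p_i:=\PP(\eps_i=1)>0$ and $\sum_ip_i<+\infty$. The blocks are labelled so that
$p_1\geq p_2\geq\cdots$.
\end{enumerate}
Summability in \ref{H3} means that the number $\abs{\eps}=\sum_i\eps_i$ of blocks updated in
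one iteration has finite mean. The sampling is \emph{serial} if $\abs{\eps}=1$ almost surely.

\begin{algorithm}
\label{algo}
Take $x^0\in\dom h$, stepsizes $\gamma_i>0$, and independent copies $(\eps^n)_{n\in\N}$ of
$\eps$. For $n\in\N$ and $i\geq1$ set
\begin{equation}
x_i^{n+1}=x_i^n+\eps_i^n\big(\prox_{\gamma_ih_i}(x_i^n-\gamma_i\nabla_if(x^n))-x_i^n\big).
\end{equation}
\end{algorithm}

Write $B(y,x)=f(y)-f(x)-\ip{\nabla f(x),y-x}\geq0$ and $\eps\odot v=(\eps_iv_i)_{i\geq1}$.
Following \cite{RT16,SV22}, we measure smoothness by numbers $\nu_i>0$ that satisfy an
expected separable overapproximation:
\begin{enumerate}[label={\rm S\arabic*}]
\item\label{S1} for all $x\in\HH$ and all $v\in\HH$ with finitely many nonzero blocks,
\[
\EE[B(x+\eps\odot v,x)]\leq\frac12\sum_{i\geq1}p_i\nu_i\norm{v_i}^2 .
\]
\end{enumerate}
For a serial sampling this says that $\nabla_if$ is $\nu_i$-Lipschitz along the $i$-th block.
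We use the stepsize rule of \cite{SV22}, in the form
\begin{equation}
\label{eq:step}
\delta_i:=\gamma_i\nu_i,\qquad \delta:=\sup_{i\geq1}\delta_i<2 .
\end{equation}
The customary choice is $\delta_i\equiv1$.

With finitely many blocks, \cite[Theorem~4.9]{SV22} gives $\EE[F(x^n)]\to F_*$ for every
sampling. If minimizers exist, it also gives almost sure weak convergence of the iterates and
\begin{equation}
\label{eq:SV}
\EE[F(x^n)]-F_*\leq\bigg[\frac{\dist_W^2(x^0,\argmin F)}{2}
+\Big(\frac{\max\{1,(2-\delta)^{-1}\}}{p_{\min}}-1\Big)(F(x^0)-F_*)\bigg]\frac1n,
\end{equation}
where $\norm{x}_W^2=\sum_i\norm{x_i}^2/(\gamma_ip_i)$ and $p_{\min}=\min_ip_i$. The proofs of
all three statements divide by $p_{\min}$, whereas $\inf_ip_i=0$ under \ref{H3}. Since every
block is still updated infinitely often, one may expect to lose only the rate. In fact
convergence itself can be lost. Set
\begin{equation}
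\label{eq:T}
T_i=\sum_{j\geq i}p_j\delta_j,\qquad r_i=\frac{p_i}{T_i}.
\end{equation}
The deciding condition is
\begin{enumerate}[label={\rm C}]
\item\label{C} $\displaystyle\sum_{i\geq1}\delta_i\,r_i^{4/3}=+\infty$.
\end{enumerate}
For its necessity we will assume that rare blocks are not drawn in ever larger batches:
\begin{enumerate}[label={\rm H\arabic*},start=4]
\item\label{H4} $\beta:=\sup_{i\geq1}\EE\big[\abs{\eps}\,\big\vert\,\eps_i=1\big]<+\infty$.
\end{enumerate}
This holds when $\abs{\eps}$ is bounded, and also when the $\eps_i$ are independent.

\subsection{Main contributions and comparison to previous work}

Assume \ref{H1}--\ref{H3}, \ref{S1}, and \eqref{eq:step}. Our results are the following.
\begin{itemize}
\item Under \ref{C}, $F(x^n)\to F_*$ almost surely and in mean, whether or not the infimum is
attained. See Theorem~\ref{thm:suff}.
\item If \ref{C} fails and \ref{H4} holds, there is a Lipschitz smooth problem with
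nonnegativity constraints on which the whole run removes, in mean, only an arbitrarily small
fraction of the initial gap. See Theorem~\ref{thm:nec}.
\item Condition \ref{C} is not needed if $h=0$. Nor is it needed if $\nabla f$ is Lipschitz
and either the stepsizes are bounded or the iterates are bounded in mean square. See
Theorem~\ref{thm:free}.
\item For every sampling there is a solvable least squares problem on which the iterates are
almost surely unbounded. See Proposition~\ref{p:iterates}.
\end{itemize}

These statements relate to the literature as follows.
1) The results for arbitrary samplings in \cite{CP15,LW20,QR16,SV22}, and later ones such as
\cite{CM24,TSV23}, concern finitely many blocks. There, any choice of positive probabilities
gives convergence. The first two items above identify exactly which pairs of a sampling
satisfying \ref{H4} and a sequence $(\delta_i)$ keep this property.
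2) The closest work with infinitely many subspaces that we know is by Griebel and Oswald
\cite{GO16,GO18}. They study randomized subspace correction for coercive quadratic problems
and obtain rates for solutions in suitable smoothness classes. We give no rates, but we allow
general convex functions, nonsmooth terms, and parallel updates. The dependence on the tail of
$(p_i)$ cannot be seen in their setting, because it requires $h\neq0$.
3) We take from \cite{LX15,RT16,SV22} the one-step inequalities of Section~\ref{sec:basic}
and the norm $\norm{\cdot}_W$. The Fej\'er-type argument of \cite{SV22} is replaced by an
estimate of how fast the partial gradients can change along a run (Lemma~\ref{l:drift}),
chained over dyadic time scales.
4) Theorem~\ref{thm:free} compares the iterates with a point driven by the sampling noise, in
the spirit of the auxiliary sequence of \cite{NJLS09}. The counterexample is a maximum of
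linear forms, smoothed as in \cite{Nes05}. A nonsmooth coupling such as a maximum is a
classical obstruction to coordinate descent; see the discussion in \cite{Tse01}. With finitely
many blocks, smoothing removes the obstruction. Here it does not.

Section~\ref{sec:notation} collects notation and elementary facts.
Section~\ref{sec:conv} contains the convergence theorems and Section~\ref{sec:counter} the
counterexamples. Section~\ref{sec:app} specializes the results to some samplings and problems.

\section{Notation and background}
\label{sec:notation}

\paragraph{Notation.}
We set $\N=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$. The canonical embedding of $\HH_i$ in $\HH$
is $\mathsf J_i$, and $(\mathsf e_i)$ is the canonical basis of $\ell^2$. Conditional
expectation given $\eps^0,\dots,\eps^{n-1}$ is written $\EE_n$. Let
\[
\ZZ=\{z\in\dom h\mid z_i=x_i^0\text{ for all but finitely many }i\}.
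\]
We discard the null event on which some $\abs{\eps^n}$ is infinite. Then each $x^n$ is a
discrete random variable with values in $\ZZ$.

\begin{fact}
\label{f:basic}
Under \ref{H1}--\ref{H3} and \ref{S1} the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{f:i} The inequality in \ref{S1} holds for every $v\in\prod_i\HH_i$.
\item\label{f:ii} $B(x+\mathsf J_iv_i,x)\leq\nu_i\norm{v_i}^2/2$ and
$\norm{\nabla_if(y)-\nabla_if(x)}^2\leq2\nu_iB(y,x)$ for all $x,y\in\HH$ and $v_i\in\HH_i$.
\item\label{f:iii} $\inf_{\ZZ}F=F_*$.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:i}: Truncate $v$ and use Fatou's lemma; $\eps$ has finite support.

\ref{f:ii}: The first inequality is \ref{S1} with $v=\mathsf J_iv_i$. With
$u=\nabla_if(y)-\nabla_if(x)$, it gives
$0\leq B(y-\mathsf J_iu/\nu_i,x)\leq B(y,x)-\norm{u}^2/(2\nu_i)$.

\ref{f:iii}: If $z\in\dom h$, then $F(z_1,\dots,z_m,x^0_{m+1},x^0_{m+2},\dots)\to F(z)$ as
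$m\to+\infty$, because $f$ is continuous and the series $h(z)$ and $h(x^0)$ converge.
\end{proof}

\begin{fact}[{\cite{BC17}}]
\label{f:proj}
Let $K$ be a nonempty closed convex subset of a Hilbert space and set
$\varphi(y)=\max_{u\in K}\big(\ip{u,y}-\norm{u}^2/2\big)$. Then $\varphi$ is convex and
Fr\'echet differentiable. Its gradient at $y$ is the unique maximizer, namely the projection
of $y$ onto $K$. In particular, $\nabla\varphi$ is $1$-Lipschitz.
\end{fact}

\section{Convergence analysis}
\label{sec:conv}

Throughout this section \ref{H1}--\ref{H3}, \ref{S1}, and \eqref{eq:step} are in force, and
$(x^n)_{n\in\N}$ is generated by Algorithm~\ref{algo}. We put
\begin{gather*}
g^n=\nabla f(x^n),\qquad
\bar x_i^{n+1}=\prox_{\gamma_ih_i}(x_i^n-\gamma_ig_i^n),\qquad
\Delta_i^n=x_i^n-\bar x_i^{n+1},\\
\Phi_i^n(y_i)=\ip{g_i^n,x_i^n-y_i}+h_i(x_i^n)-h_i(y_i),\qquad
D_i^n=\Phi_i^n(\bar x_i^{n+1}),\\
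\DD_n=\sum_ip_iD_i^n,\qquad V_n=\sum_i\eps_i^nD_i^n,\qquad B_n=B(x^{n+1},x^n).
\end{gather*}
Directly from the definitions,
\begin{equation}
\label{eq:identity}
(\forall\,y\in\ZZ)\qquad F(x^n)-F(y)=\sum_i\Phi_i^n(y_i)-B(y,x^n),
\end{equation}
where the sum has finitely many nonzero terms. In particular,
\begin{equation}
\label{eq:onestep}
F(x^n)-F(x^{n+1})=V_n-B_n .
\end{equation}

\subsection{Basic estimates}
\label{sec:basic}

\begin{lemma}
\label{l:basic}
The following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{b:i} $\norm{\Delta_i^n}^2\leq\gamma_iD_i^n$, and
$\Phi_i^n(y_i)\leq D_i^n+\sqrt{D_i^n/\gamma_i}\,\norm{x_i^n-y_i}$ for every $y_i\in\dom h_i$.
\item\label{b:ii} $\EE_n[V_n]=\DD_n$, $\EE_n[B_n]\leq(\delta/2)\DD_n$, and
$\Sigma:=\sum_n\EE[\DD_n]<+\infty$.
\item\label{b:iii} $F(x^n)$ converges almost surely and in $L^1$ to a random variable
$F_\infty\geq F_*$.
\end{enumerate}
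\end{lemma}
\begin{proof}
\ref{b:i}: Since $\Delta_i^n/\gamma_i-g_i^n\in\partial h_i(\bar x_i^{n+1})$, we have
\[
\Phi_i^n(y_i)\leq D_i^n-\norm{\Delta_i^n}^2/\gamma_i+\ip{\Delta_i^n,x_i^n-y_i}/\gamma_i .
\]
The choice $y_i=x_i^n$ gives the first inequality, and the second one follows.

\ref{b:ii}: The first relation is clear. The second comes from
Fact~\ref{f:basic}\ref{f:i} and \ref{b:i}. Let $\kappa=1-\delta/2$. Apply \eqref{eq:identity}
to $y=x^n-\mathsf J_i\Delta_i^n$ and use Fact~\ref{f:basic}\ref{f:ii}. This gives
$\kappa D_i^n\leq F(x^n)-F_*$, and so $\kappa\DD_n\leq(\sum_ip_i)(F(x^n)-F_*)$. By
\eqref{eq:onestep} and induction, $F(x^n)$, $\DD_n$, $V_n$, and $B_n$ are integrable. Hence
$\kappa\EE[\DD_n]\leq\EE[F(x^n)]-\EE[F(x^{n+1})]$, and $\kappa\Sigma\leq F(x^0)-F_*$.

\ref{b:iii}: By \eqref{eq:onestep} and \ref{b:ii},
$\sum_n\EE\abs{F(x^{n+1})-F(x^n)}\leq2\Sigma$.
\end{proof}

It remains to identify $F_\infty$. Fix $z\in\ZZ$, and let $m\geq1$ be so large that
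$z_i=x_i^0$ for all $i>m$. We separate the frequent blocks from the rare ones by setting
\begin{equation}
\label{eq:split}
A_{n,m}=\sum_{i\leq m}\Phi_i^n(z_i),\qquad R_{n,m}=\sum_{i>m}\Phi_i^n(x_i^0).
\end{equation}
Then \eqref{eq:identity} gives
\begin{equation}
\label{eq:gap}
F(x^n)-F(z)\leq A_{n,m}+R_{n,m}.
\end{equation}

\begin{proposition}
\label{p:frequent}
There is a constant $C_z$, independent of $n$ and $m$, such that
\[
\EE[(A_{n,m})_+]\leq a+C_z\sqrt a,\qquad\text{where } a=(n+1/p_m)\,\EE[\DD_n].
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{l:basic}\ref{b:i} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:freq}
A_{n,m}\leq\frac{\DD_n}{p_m}
+\sqrt{\DD_n}\,\Big(\sum_{i\leq m}\frac{\norm{x_i^n-z_i}^2}{\gamma_ip_i}\Big)^{1/2}.
\end{equation}
We have $x_i^0-x_i^n=p_i\sum_{k<n}\Delta_i^k+\sum_{k<n}(\eps_i^k-p_i)\Delta_i^k$, and the
terms of the last sum are orthogonal in $L^2$. Therefore
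\[
\frac{\EE\norm{x_i^n-x_i^0}^2}{\gamma_ip_i}
\leq\frac{2(np_i^2+p_i)}{\gamma_ip_i}\sum_{k<n}\EE\norm{\Delta_i^k}^2
\leq2\Big(n+\frac1{p_i}\Big)\sum_{k<n}p_i\EE[D_i^k].
\]
So the sum in \eqref{eq:freq} has mean at most $2\norm{x^0-z}_W^2+4(n+1/p_m)\Sigma$. Here
$\norm{x^0-z}_W$ is finite and $n+1/p_m\geq1$. Taking expectations in \eqref{eq:freq} and
using Cauchy--Schwarz again completes the proof.
\end{proof}

\subsection{Convergence under condition C}

A rare block is optimized against the gradient at the time it is drawn, and then stays put
for a long time. Its contribution to the gap thus depends on how much the gradient has changed
since. We measure this change by
\[
\rho(k,n)=\sup_{i\geq1}\frac{\norm{g_i^k-g_i^n}}{\sqrt{\nu_i}},
\]
which satisfies the triangle inequality.

\begin{lemma}
\label{l:drift}
For all $k\leq n$,
$\displaystyle\ \rho(k,n)^2\leq3\sum_{l=k}^{n-1}\Big(B_l+\sum_i\eps_i^lD_i^k\Big)$.
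\end{lemma}
\begin{proof}
If block $i$ is drawn at least once at the times $k,\dots,n-1$, then
Lemma~\ref{l:basic}\ref{b:i} gives
\[
\Phi_i^k(x_i^n)\leq D_i^k+\sum_{l=k}^{n-1}\eps_i^l\sqrt{D_i^kD_i^l}
\leq\sum_{l=k}^{n-1}\eps_i^l\Big(\frac54D_i^k+D_i^l\Big).
\]
Otherwise the first and the last member both vanish. Sum over $i$. By \eqref{eq:identity} and
\eqref{eq:onestep},
\[
B(x^n,x^k)=\sum_i\Phi_i^k(x_i^n)+\sum_{l=k}^{n-1}(B_l-V_l)
\leq\sum_{l=k}^{n-1}\Big(B_l+\frac54\sum_i\eps_i^lD_i^k\Big).
\]
Finally, $\rho(k,n)^2\leq2B(x^n,x^k)$ by Fact~\ref{f:basic}\ref{f:ii}.
\end{proof}

We split time into the intervals $N_j=\{2^j-1,\dots,2^{j+1}-2\}$, $j\in\N$, of cardinality
$2^j$. Set
\begin{equation}
\label{eq:q}
e_j=\sum_{l\in N_j\cup N_{j+1}}\EE[\DD_l],\qquad q_J=\sum_{j=0}^J2^{-(J-j)/8}e_j .
\end{equation}
Lemma~\ref{l:basic}\ref{b:ii} shows that $\sum_Jq_J<+\infty$. Let $n_j$ minimize
$\EE[\DD_n]$ over $N_j$, so that
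\begin{equation}
\label{eq:goodtime}
2^j\,\EE[\DD_{n_j}]\leq e_j\leq q_j .
\end{equation}

\begin{proposition}
\label{p:rare}
There is an absolute constant $C$ such that, for all $J\in\N$ and $m\geq1$,
\[
\EE\Big[\sqrt{(R_{n_J,m})_+}\,\Big]\leq C\Big(q_J\sqrt{2^JT_m}\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}
The definition of $D_i^k$ gives
\begin{equation}
\label{eq:hincrement}
h_i(x_i^{k+1})-h_i(x_i^k)=\eps_i^k\big(\ip{g_i^k,\Delta_i^k}-D_i^k\big).
\end{equation}
Summing over $k<n$, we find
$\Phi_i^n(x_i^0)=\sum_{k<n}\eps_i^k\big(\ip{g_i^k-g_i^n,\Delta_i^k}-D_i^k\big)$. Since
$\nu_i\norm{\Delta_i^k}^2\leq\delta_iD_i^k$, it follows that
\begin{equation}
\label{eq:R1}
R_{n,m}\leq\sum_{k<n}X_k\,\rho(k,n),\qquad X_k=\sum_{i>m}\eps_i^k\sqrt{\delta_iD_i^k}.
\end{equation}

We first bound $\rho(k,n_J)$. For $j\in\N$ and $k\in N_j$ define
\[
Z_j=\sum_{l\in N_j\cup N_{j+1}}(B_l+V_l),\qquad
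Y_k=\sum_{\substack{l\in N_j\cup N_{j+1}\\ l>k}}\ \sum_i\eps_i^lD_i^k,\qquad
\omega_j=\sqrt{3(Z_j+Y_{n_j})}.
\]
The draws that occur in $Y_k$ come after time $k$, so $\EE_{k+1}[Y_k]\leq3\cdot2^j\DD_k$.
Moreover $\EE[Z_j]\leq2e_j$. Thus $\EE[\omega_j^2]\leq15e_j$, by \eqref{eq:goodtime}.
Lemma~\ref{l:drift} gives $\rho(k,n)^2\leq3(Z_j+Y_k)$ whenever $k\in N_j$ and
$k\leq n\in N_j\cup N_{j+1}$. In particular, $\rho(n_j,n_{j+1})\leq\omega_j$. Now let
$k\in N_j$ and $k<n_J$. We go from $k$ to $n_J$ directly if $j=J$, and through
$n_{j+1},\dots,n_{J}$ otherwise. In both cases,
\begin{equation}
\label{eq:chain}
\rho(k,n_J)\leq\sqrt{3Y_k}+\sum_{l=j}^J\omega_l .
\end{equation}
By \eqref{eq:R1} and \eqref{eq:chain}, $R_{n_J,m}\leq R'+R''$, where
\[
R'=\sum_{j=0}^J\sum_{k\in N_j}X_k\sqrt{3Y_k},\qquad
R''=\sum_{j=0}^J\Big(\sum_{k\in N_j}X_k\Big)\sum_{l=j}^J\omega_l .
\]

Consider $R'$. The variable $X_k$ is determined by $\eps^0,\dots,\eps^k$, and
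$\EE_{k+1}[\sqrt{3Y_k}]\leq3\sqrt{2^j\DD_k}$. By Cauchy--Schwarz,
$\EE_k[X_k]\leq\sqrt{T_m\DD_k}$. Conditioning twice, we obtain
\begin{equation}
\label{eq:Rprime}
\EE[R']\leq3\sum_{j=0}^J\sqrt{2^jT_m}\sum_{k\in N_j}\EE[\DD_k]\leq3q_J\sqrt{2^JT_m}.
\end{equation}

For $R''$, set $U_j=\sum_{k\in N_j}\sum_{i>m}\eps_i^k\delta_i$ and
$U=\sum_{j=0}^J2^{(J-j)/2}U_j$. Since $\EE[U_j]\leq2^jT_m$, we have $\EE[U]\leq4\cdot2^JT_m$.
By Cauchy--Schwarz,
\[
\sum_{k\in N_j}X_k\leq\sqrt{U_jZ_j}\leq2^{-(J-j)/4}\sqrt U\,\omega_j .
\]
If $j\leq l\leq J$, then $2^{-(J-j)/4}\leq2^{-(J-j)/8}\,2^{-(J-l)/8}$. Hence, with
$c=(1-2^{-1/8})^{-1}$,
\[
R''\leq\sqrt U\Big(\sum_{j=0}^J2^{-(J-j)/8}\omega_j\Big)^2\leq c\sqrt U\,Q,\qquad
Q=\sum_{j=0}^J2^{-(J-j)/8}\omega_j^2 .
\]
As $\EE[Q]\leq15q_J$, we get
$\big(\EE\sqrt{R''}\big)^2\leq c\,\EE[\sqrt U]\,\EE[Q]\leq30c\,q_J\sqrt{2^JT_m}$. Together with
\eqref{eq:Rprime}, this proves the statement.
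\end{proof}

At time $n_J$ the two propositions multiply $q_J$ by $1/(2^Jp_m)$ and by $\sqrt{2^JT_m}$,
respectively. These factors are equal when $2^J=p_m^{-2/3}T_m^{-1/3}$, and their common value
is then $r_m^{-1/3}$. This leads to the first main result.

\begin{theorem}
\label{thm:suff}
Suppose that \ref{H1}--\ref{H3}, \ref{S1}, \eqref{eq:step}, and \ref{C} hold, and let
$(x^n)_{n\in\N}$ be generated by Algorithm~\ref{algo}. Then $F(x^n)\to F_*$ almost surely and
$\EE[F(x^n)]\to F_*$.
\end{theorem}
\begin{proof}
The numbers $t_i=p_i^{-2/3}T_i^{-1/3}$ increase to $+\infty$. So the sets
$\mathcal I_J=\{i\mid2^{J-1}<t_i\leq2^J\}$, $J\in\N$, are finite and cover all but finitely
many indices. Below, $J$ ranges over the values for which $\mathcal I_J\neq\varnothing$. Let
$i'$ and $i''$ be the first and last elements of $\mathcal I_J$. Since $p_{i'}\geq p_{i''}$,
\[
\sum_{i\in\mathcal I_J}\delta_ir_i=\sum_{i\in\mathcal I_J}\frac{p_i\delta_i}{T_i}
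\leq\frac{T_{i'}}{T_{i''}}\leq\Big(\frac{t_{i''}}{t_{i'}}\Big)^3\leq8 .
\]
Let $m_J$ maximize $r_i$ over $\mathcal I_J$, and put $s_J=r_{m_J}^{1/3}$. Then
$\sum_{i\in\mathcal I_J}\delta_ir_i^{4/3}\leq8s_J$. Condition \ref{C} yields
$\sum_Js_J=+\infty$, and therefore $\sum_J\min\{1,s_J\}=+\infty$. Because $(q_J)$ is summable,
there is a subsequence along which
\begin{equation}
\label{eq:subseq}
q_J/\min\{1,s_J\}\to0 .
\end{equation}

Fix $z\in\ZZ$. As $m_J\to+\infty$, we may take $m=m_J$ in \eqref{eq:split} for large $J$. From
$t_{m_J}\leq2^J<2t_{m_J}$, $n_J\leq2^{J+1}$, and \eqref{eq:goodtime} we get
\[
\Big(n_J+\frac1{p_{m_J}}\Big)\EE[\DD_{n_J}]\leq\Big(2+\frac1{s_J}\Big)q_J,\qquad
q_J\sqrt{2^JT_{m_J}}\leq\frac{\sqrt2\,q_J}{s_J}.
\]
Both bounds tend to zero along the subsequence in \eqref{eq:subseq}. By \eqref{eq:gap} and
Propositions~\ref{p:frequent} and~\ref{p:rare}, $(F(x^{n_J})-F(z))_+\to0$ in probability along
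it. Thus $F_\infty\leq F(z)$ almost surely. By Fact~\ref{f:basic}\ref{f:iii}, we can let $z$
run through a minimizing sequence, so $F_\infty=F_*$ almost surely.
Lemma~\ref{l:basic}\ref{b:iii} gives both conclusions.
\end{proof}

\subsection{Convergence for every sampling}

For some classes of problems \ref{C} can be dispensed with. The idea is to move the comparison
point $z$ by the centered part of the steps taken in the rare blocks. The next lemma shows
that this has only a second order cost.

\begin{lemma}
\label{l:ghost}
Let $z\in\HH$. For $k<n$, let $v^k\in\prod_i\HH_i$ be a function of $\eps^0,\dots,\eps^{k-1}$
with $\sum_ip_i\EE\norm{v_i^k}^2<+\infty$. Set $b^k=(p_iv_i^k)_{i\geq1}$ and
$M=\sum_{k<n}(\eps^k\odot v^k-b^k)$. Then
\[
\EE[f(z+M)]\leq f(z)+\frac12\sum_{k<n}\sum_ip_i\nu_i\,\EE\norm{v_i^k}^2 .
\]
\end{lemma}
\begin{proof}
Let $y\in\HH$ and $v$ be deterministic, with $\sum_ip_i\norm{v_i}^2<+\infty$, and let
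$b=\EE[\eps\odot v]\in\HH$. By Fact~\ref{f:basic}\ref{f:i} at the point $y-b$, and by
convexity,
\[
\EE[f(y-b+\eps\odot v)]-\frac12\sum_ip_i\nu_i\norm{v_i}^2
\leq f(y-b)+\ip{\nabla f(y-b),b}\leq f(y).
\]
Apply this conditionally at each of the $n$ steps. All the expectations are well defined,
because the partial sums of $M$ are square integrable and $f$ has a continuous affine
minorant.
\end{proof}

\begin{theorem}
\label{thm:free}
Suppose that \ref{H1}--\ref{H3}, \ref{S1}, and \eqref{eq:step} hold, together with one of the
following.
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{fr:a} $h=0$.
\item\label{fr:b} $\nabla f$ is Lipschitz continuous and $\sup_i\gamma_i<+\infty$.
\item\label{fr:c} $\nabla f$ is Lipschitz continuous and $\sup_n\EE\norm{x^n}^2<+\infty$.
\end{enumerate}
Then $F(x^n)\to F_*$ almost surely and $\EE[F(x^n)]\to F_*$.
\end{theorem}
\begin{proof}
By Fact~\ref{f:basic}\ref{f:iii} and Lemma~\ref{l:basic}\ref{b:iii}, it suffices to show that
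$\EE[F_\infty]\leq F(z)$ for each $z\in\ZZ$. Fix $z$ and $\eta\in\left]0,1\right]$. For large
$n$, let $m=m(n)$ be the last index with $p_m\geq\eta/n$. Then $m(n)\to+\infty$. Since
$\Sigma<+\infty$, we can let $n\to+\infty$ along a subsequence on which $n\EE[\DD_n]\to0$.
Along it, Proposition~\ref{p:frequent} gives $\EE[(A_{n,m})_+]\to0$.

Let $m<m'\leq+\infty$. Put $v_i^k=-\Delta_i^k$ for $m<i\leq m'$, and $v_i^k=0$ otherwise. We
will take $m'$ finite in case \ref{fr:a} and infinite in the other two. The hypothesis of
Lemma~\ref{l:ghost} holds for finite $m'$ by Lemma~\ref{l:basic}, and it is checked in
\eqref{eq:GS} below for $m'=+\infty$. That lemma gives
\begin{equation}
\label{eq:ghostcost}
\EE[f(z+M)]\leq f(z)+\tau_m,\qquad \tau_m=\sum_{k\in\N}\sum_{i>m}p_i\EE[D_i^k].
\end{equation}
We have $\tau_m\to0$ because $\Sigma<+\infty$. Let $\Omega'$ be the event that no block $i>m'$
is drawn before time $n$. On $\Omega'$, the blocks $i>m$ of $x^n-z-M$ are those of
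$\sum_{k<n}b^k$. So the inequality $f(x^n)\leq f(z+M)+\ip{g^n,x^n-z-M}$ yields, on $\Omega'$,
\begin{equation}
\label{eq:ghost}
F(x^n)\leq f(z+M)+h(z)+A_{n,m}+\sum_{k<n}\ip{g^n,b^k}
+\sum_{i>m}\big(h_i(x_i^n)-h_i(x_i^0)\big).
\end{equation}

\ref{fr:a}: Here $D_i^k=\gamma_i\norm{g_i^k}^2$ and $\Delta_i^k=\gamma_ig_i^k$, so
$\abs{\ip{g^n,b^k}}\leq\sqrt{\DD_n\DD_k}$. Therefore
\[
\mathbf 1_{\Omega'}\,(F(x^n)-F_*)\leq\big(f(z+M)-F_*\big)+(A_{n,m})_+
+\sum_{k<n}\sqrt{\DD_n\DD_k}.
\]
This holds off $\Omega'$ as well, since the right-hand side is nonnegative. Take expectations
and let $m'\to+\infty$. By monotone convergence,
\[
\EE[F(x^n)]\leq F(z)+\tau_m+\EE[(A_{n,m})_+]+\sqrt{\Sigma\,n\EE[\DD_n]},
\]
and the right-hand side tends to $F(z)$.

\ref{fr:b} and \ref{fr:c}: We claim that there are finite constants $G$ and $S$, independent
of $n$ and $\eta$, such that
\begin{equation}
\label{eq:GS}
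\sup_k\EE\norm{g^k}^2\leq G^2,\qquad \sum_{k<n}\sum_{i>m}p_i\EE\norm{\Delta_i^k}^2\leq S .
\end{equation}
In case \ref{fr:b}, take $S=\Sigma\sup_i\gamma_i$. Since $f$ is continuous and $f\geq F_*-h$,
the Hahn--Banach theorem provides a continuous affine function $\ell$ with
$f\geq\ell\geq F_*-h$. If $L$ is a Lipschitz constant of $\nabla f$, then
$\norm{\nabla f-\nabla\ell}^2\leq2L(f-\ell)\leq2L(F-F_*)$, which yields $G$. In case
\ref{fr:c}, the existence of $G$ is immediate. Set $a_i^k=\EE\norm{x_i^k}^2$. Then
$a_i^{k+1}=(1-p_i)a_i^k+p_i\EE\norm{\bar x_i^{k+1}}^2$, and hence
\[
p_i\EE\norm{\Delta_i^k}^2\leq2(a_i^{k+1}-a_i^k)+4p_ia_i^k .
\]
Sum over $k<n$ and $i>m$, where $p_i\leq1/n$. This gives \eqref{eq:GS} with
$S=6\sup_k\EE\norm{x^k}^2$.

Now take $m'=+\infty$, so that \eqref{eq:ghost} holds everywhere. By \eqref{eq:hincrement},
its last sum is at most $-\sum_{k<n}\ip{g^k,\eps^k\odot v^k}$, whose mean is
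$-\sum_{k<n}\EE\ip{g^k,b^k}$. Since $p_i<\eta/n$ for $i>m$, we have
$\sum_{k<n}\EE\norm{b^k}^2\leq\eta S/n$. Therefore
\[
\sum_{k<n}\EE\ip{g^n-g^k,b^k}\leq2G\sum_{k<n}\big(\EE\norm{b^k}^2\big)^{1/2}
\leq2G\sqrt{\eta S}.
\]
Taking expectations in \eqref{eq:ghost} and passing to the limit, we find
$\EE[F_\infty]\leq F(z)+2G\sqrt{\eta S}$. Finally let $\eta\to0$.
\end{proof}

\section{Sharpness of the results}
\label{sec:counter}

\subsection{Necessity of condition C}

The counterexample behaves like $\max_jw_j-\sum_jd_jw_j$. Here $w_j$ is a multiple of the sum
of the coordinates in a group $I_j$, and the $d_j$ are small. Later groups consist of rarer
coordinates. A group below the maximum is pushed up by the linear term, and it rises whenever
\emph{any} of its coordinates is drawn. A group at the maximum is pushed down. Because of the
constraint $x\geq0$, it falls only when one of its few \emph{nonzero} coordinates is drawn
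again. So the next group arrives before the maximum has dropped much. We begin by choosing the
groups.

\begin{lemma}
\label{l:groups}
Assume \ref{H3}, let $0<\delta_i<2$ for all $i$, and suppose that \ref{C} fails. Set
\[
I_j=\{i\mid2^{-j-1}<T_i\leq2^{-j}\},\qquad u_j=\sum_{i\in I_j}p_i\delta_i,\qquad
\theta_j=\max_{i\in I_j}p_i .
\]
Then, from some $j$ on, the sets $I_j$ are nonempty and finite, and the numbers
$d_j=(\theta_{j-1}/u_j)^{1/3}$ form a summable sequence.
\end{lemma}
\begin{proof}
The sequence $(T_i)$ decreases to $0$, so the $I_j$ are consecutive finite intervals. Moreover,
\[
1-T_{i+1}/T_i=\delta_ir_i\leq2^{1/4}\big(\delta_ir_i^{4/3}\big)^{3/4}\to0 .
\]
Let $a_j$ be the first index with $T_{a_j}\leq2^{-j}$. For large $j$ we have
$T_{a_j}\geq\frac34T_{a_j-1}>\frac342^{-j}$, and so $u_j=T_{a_j}-T_{a_{j+1}}\geq2^{-j-2}$.
Hence $d_{j+1}\leq2(2^j\theta_j)^{1/3}$. For $i\in I_{j-1}$ we have $p_i\geq\theta_j$ and
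$T_i\leq2^{1-j}$. Therefore
\[
\sum_{i\in I_{j-1}}\delta_ir_i^{4/3}\geq u_{j-1}\,\theta_j^{1/3}\,2^{4(j-1)/3}
\geq\frac18(2^j\theta_j)^{1/3}\geq\frac{d_{j+1}}{16}.
\]
The left-hand side is summable in $j$.
\end{proof}

\begin{theorem}
\label{thm:nec}
Let $\eps$ satisfy \ref{H3} and \ref{H4}. Let $\delta_i>0$ with $\sup_i\delta_i<2$, and suppose
that \ref{C} fails. Let $\HH=\ell^2$, with $\HH_i=\R$, and let each $h_i$ be the indicator
function of $\left[0,+\infty\right[$. Then, for every $\eta\in\left]0,1\right[$, there exist a
convex function $f$ with $1$-Lipschitz gradient, parameters $(\nu_i)$ satisfying \ref{S1}, and
a point $x^0\in\dom h$ with one nonzero coordinate, such that the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{n:i} $\argmin F=\{0\}$ and $F_*=0$.
\item\label{n:ii} Algorithm~\ref{algo} with $\gamma_i=\delta_i/\nu_i$ satisfies
\[
\EE\Big[\inf_{n\in\N}F(x^n)\Big]\geq(1-\eta)F(x^0)>0 .
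\]
\end{enumerate}
\end{theorem}
\begin{proof}
We use the notation of Lemma~\ref{l:groups}. Choose $j_0$ so large that $d_j$ is defined for
$j\geq j_0$ and that $s=\sum_{j\geq j_0}d_j$ satisfies
\begin{equation}
\label{eq:s}
s\leq1/2,\qquad 1-4(1+\beta)s\geq(1-\eta)(1+s).
\end{equation}
From now on $j\geq j_0$. The sets $I_j$ partition $\{i\mid i\geq i_0\}$, where
$i_0=\min I_{j_0}$.

\emph{The function.} For $x\in\ell^2$ and $i\in I_j$ put
\[
\xi_i(x)=\sqrt{d_j/\abs{I_j}}\;x_i,\qquad w_j(x)=\sum_{i\in I_j}\xi_i(x),
\]
where $\abs{I_j}$ is the cardinality of $I_j$. Let $\mathcal M$ be the set of real sequences
$(\mu_j)_{j\geq j_0}$ such that $\mu_j\geq-d_j$ for all $j$ and $\sum_j\mu_j\leq1$. Each of
them satisfies $\mu_j\leq1+s$. Define
\begin{equation}
\label{eq:f}
f(x)=\frac12\sum_{i<i_0}x_i^2
+\max_{\mu\in\mathcal M}\sum_j\Big(\mu_jw_j(x)-\frac{d_j}2\mu_j^2\Big).
\end{equation}
The set $K=\{(\sqrt{d_j}\mu_j)_j\mid\mu\in\mathcal M\}$ lies in $\ell^2$. It is convex, and it
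is closed by Fatou's lemma. The maximum in \eqref{eq:f} equals $\varphi(\mathsf Ax)$, where
$\varphi$ is as in Fact~\ref{f:proj} and $(\mathsf Ax)_j=\abs{I_j}^{-1/2}\sum_{i\in I_j}x_i$.
Since $\norm{\mathsf A}=1$, the function $f$ is convex with $1$-Lipschitz gradient. If $\mu(x)$
denotes the maximizer in \eqref{eq:f}, then $\nabla_if(x)=\sqrt{d_j/\abs{I_j}}\,\mu_j(x)$ for
$i\in I_j$. Moreover,
\[
2B(x+\eps\odot v,x)\leq\sum_{i<i_0}\eps_iv_i^2+\norm{\mathsf A(\eps\odot v)}^2
\leq\sum_{i<i_0}\eps_iv_i^2+\sum_j\frac{\abs{\eps}}{\abs{I_j}}\sum_{i\in I_j}\eps_iv_i^2 .
\]
By \ref{H4}, condition \ref{S1} holds with $\nu_i=1$ for $i<i_0$ and $\nu_i=\beta/\abs{I_j}$
for $i\in I_j$.

We have $f\geq0=f(0)$, since $0\in\mathcal M$. If $w_j(x)>0$, the choice $\mu=t\mathsf e_j$
with small $t>0$ shows that $f(x)>0$. This proves \ref{n:i}. The choice $\mu=\mathsf e_j$ gives
\begin{equation}
\label{eq:flower}
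f(x)\geq w_j(x)-s\qquad\text{for all }j .
\end{equation}
Let $x^0$ be the positive multiple of $\mathsf e_{i_0}$ with $w_{j_0}(x^0)=1$. Then
$0<F(x^0)\leq1+s$.

We need one property of the maximizer:
\begin{equation}
\label{eq:exchange}
w_{j+1}(x)<w_j(x)-2d_j-d_{j+1}\quad\Longrightarrow\quad\mu_{j+1}(x)=-d_{j+1}.
\end{equation}
Indeed, if $\mu_{j+1}>-d_{j+1}$, then $\mathsf e_j-\mathsf e_{j+1}$ is a feasible direction at
$\mu$. Optimality gives $w_j-d_j\mu_j\leq w_{j+1}-d_{j+1}\mu_{j+1}$, and we have $\mu_j\leq2$
and $\mu_{j+1}\geq-1$.

\emph{The iterates.} A superscript $n$ denotes evaluation at $x^n$. For $i\in I_j$,
Algorithm~\ref{algo} reads
\begin{equation}
\label{eq:dyn}
\xi_i^{n+1}=\big(\xi_i^n-\eps_i^n\delta_id_j\mu_j^n/\beta\big)_+ .
\end{equation}
Set $\hat w_j^n=\min\{1,w_j^n\}$. Define random times by $\sigma_{j_0}=0$ and
\[
\sigma_{j+1}=\inf\big\{n\geq\sigma_j\ \big\vert\
\hat w_{j+1}^n\geq\hat w_j^n-2d_j-d_{j+1}\big\}.
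\]
The event $\{\sigma_j\leq n<\sigma_{j+1}\}$ is determined by $\eps^0,\dots,\eps^{n-1}$.

\emph{Group $j+1$ rises fast.} Assume inductively that $\sigma_j$ is almost surely finite. If
$\sigma_j\leq n<\sigma_{j+1}$, then $w_{j+1}^n<1$ and the premise of \eqref{eq:exchange} holds
at $x^n$. By \eqref{eq:dyn},
\[
w_{j+1}^{n+1}-w_{j+1}^n\geq\zeta_n:=\mathbf 1_{\{\abs{\eps^n}\leq2\beta\}}\,
\frac{d_{j+1}^2}{\beta}\sum_{i\in I_{j+1}}\eps_i^n\delta_i .
\]
We have $\zeta_n\leq4d_{j+1}^2\leq1$. As $w_{j+1}^n$ stays in $\left[0,1\right[$ on this time
interval, $\sum_{\sigma_j\leq n<\sigma_{j+1}}\zeta_n\leq2$. By \ref{H4} and Markov's
inequality, $\PP(\abs{\eps}\leq2\beta\mid\eps_i=1)\geq1/2$. Hence
$\EE_n[\zeta_n]\geq u_{j+1}d_{j+1}^2/(2\beta)$. Taking the expectation of the preceding sum,
we obtain
\begin{equation}
\label{eq:duration}
\EE[\sigma_{j+1}-\sigma_j]\leq\frac{4\beta}{u_{j+1}d_{j+1}^2}.
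\end{equation}
In particular, $\sigma_{j+1}$ is almost surely finite.

\emph{Group $j$ falls slowly.} A coordinate can lose at most its present value, and only when
it is drawn. So, if $w_j^n>0$,
\[
w_j^{n+1}\geq(1-\chi)\,w_j^n,\qquad
\chi=\sum_{i\in I_j}\eps_i^n\xi_i^n/w_j^n\in[0,1],\qquad\EE_n[\chi]\leq\theta_j .
\]
It follows that $\hat w_j^{n+1}\geq\hat w_j^n-\chi$. Thus
$\EE_n[(\hat w_j^n-\hat w_j^{n+1})_+]\leq\theta_j$, which is also true when $w_j^n=0$. Let
\[
\mathcal L=\sum_j\ \sum_{\sigma_j\leq n<\sigma_{j+1}}(\hat w_j^n-\hat w_j^{n+1})_+ .
\]
By \eqref{eq:duration} and the definition of $d_{j+1}$,
\begin{equation}
\label{eq:loss}
\EE[\mathcal L]\leq4\beta\sum_j\frac{\theta_j}{u_{j+1}d_{j+1}^2}
=4\beta\sum_jd_{j+1}\leq4\beta s .
\end{equation}

\emph{Conclusion.} We have $\hat w_{j_0}^0=1$, and passing from group $j$ to group $j+1$ at
time $\sigma_{j+1}$ loses at most $2d_j+d_{j+1}$. Therefore
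\[
\hat w_j^n\geq1-3s-\mathcal L\qquad\text{whenever }\sigma_j\leq n\leq\sigma_{j+1}.
\]
On the event $\{\mathcal L<1-3s\}$ this gives $w_j^{\sigma_j}>0$ for all $j$. Since every
iterate has finite support, $\sigma_j\to+\infty$ on this event. So every $n$ lies in some
interval $[\sigma_j,\sigma_{j+1}]$, and \eqref{eq:flower} yields
\[
\inf_{n\in\N}F(x^n)\geq1-4s-\mathcal L .
\]
Off the event the same inequality holds, because $F\geq0$. Now \ref{n:ii} follows from
\eqref{eq:loss}, \eqref{eq:s}, and $F(x^0)\leq1+s$.
\end{proof}

\paragraph{Discussion.}
\begin{description}[leftmargin=0cm,font=\normalfont\itshape]
\item[The criterion.]
Fix a sampling satisfying \ref{H3} and \ref{H4}, and a sequence $(\delta_i)$ as in
\eqref{eq:step}. Theorems~\ref{thm:suff} and~\ref{thm:nec} show that $\EE[F(x^n)]\to F_*$ for
all problems, all parameters $(\nu_i)$ satisfying \ref{S1}, and all starting points if and
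only if \ref{C} holds. In particular, only the marginal probabilities $p_i$ matter. Without
\ref{H4} we have proved sufficiency only.

\item[The role of blockwise stepsizes.]
By Theorem~\ref{thm:free}, the example must have $h\neq0$, unbounded stepsizes, and iterates
that are unbounded in mean square. Unbounded stepsizes are what the rule $\gamma_i=1/\nu_i$
ordinarily produces in inverse problems. Indeed, if $f(x)=\norm{\mathsf Ax-b}^2/2$ on $\ell^2$
with $\mathsf A$ compact, then the coordinate Lipschitz constants
$\norm{\mathsf A\mathsf e_i}^2$ tend to zero.

\item[Finitely many blocks.]
Take a serial sampling in Theorem~\ref{thm:nec}. Restrict the problem to the first $m$
coordinates and condition the sampling to select one of them. For each $m\geq i_0$ the bound
\eqref{eq:SV} applies. The gap $F(x^0)-F_*$ does not depend on $m$, and
$\dist_W(x^0,\argmin F)$ stays bounded. The truncated and the full run can be coupled so that
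they agree up to time $n$ with probability at least $1-n\sum_{i>m}p_i$. So, for every $n$, the
lower limit as $m\to+\infty$ of the expected gap at time $n$ is at least $(1-\eta)F(x^0)$.
Thus $1/p_{\min}$ in \eqref{eq:SV} cannot be replaced by a quantity that stays bounded along
these truncations, even at the price of an arbitrarily slow rate.
\end{description}

\subsection{Divergence of the iterates}

The other two conclusions of \cite[Theorem~4.9]{SV22} fail for every sampling. For the rate
this is immediate. With $f(x)=\norm{x}^2/2$ and $h=0$, the blocks that have not been drawn give
$\EE[F(x^n)]\geq\frac12\sum_i(1-p_i)^n\norm{x_i^0}^2$, which can tend to zero arbitrarily
slowly. For the iterates we have the following.

\begin{proposition}
\label{p:iterates}
Let $\eps$ satisfy \ref{H3}, and let $\delta_i>0$ with $\sup_i\delta_i<2$. There exist a
bounded linear operator $\mathsf A$ on $\ell^2$ and $x^0\in\ell^2$ with the following
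properties. The function $f(x)=\norm{\mathsf Ax}^2/2$ satisfies \ref{S1} with $\nu_i\equiv2$,
and Algorithm~\ref{algo} with $h=0$ and $\gamma_i=\delta_i/2$ satisfies
$\sup_n\norm{x^n}=+\infty$ almost surely.
\end{proposition}
\begin{proof}
For indices $i_1<i_1'<i_2<i_2'<\cdots$ to be chosen, set
$(\mathsf Ax)_k=k^{-2}x_{i_k}-x_{i_k'}$. Then $\norm{\mathsf A}^2\leq2$, which gives \ref{S1}.
Let $x^0=\sum_kk^{-1}\mathsf e_{i_k'}$. Until $i_k'$ is drawn, each draw of $i_k$ multiplies
$k-x_{i_k}$ by $1-\gamma_{i_k}k^{-4}\in\left]0,1\right[$. So a fixed number of such draws
brings $x_{i_k}$ above $k/2$. Given $i_k$, choose a time $l_k$ by which this number of draws
has occurred with probability at least $1-2^{-k}$. Then choose $i_k'>i_k$ with
$l_kp_{i_k'}\leq2^{-k}$. We obtain $\PP(\norm{x^{l_k}}\geq k/2)\geq1-2^{1-k}$, and the
Borel--Cantelli lemma applies.
\end{proof}

\section{Applications}
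\label{sec:app}

\begin{example}[Choosing the probabilities]
Let $\delta_i$ be constant. Then \ref{C} reduces to the series in the abstract. If
$p_i\propto\exp(-i^\alpha)$ with $0<\alpha\leq1$, then $r_i\asymp i^{\alpha-1}$, and \ref{C}
holds if and only if $\alpha\geq1/4$. In particular, geometric probabilities are safe. If
$p_i\propto i^{-a}$ with $a>1$, then $r_i\asymp1/i$, and \ref{C} fails for every $a$.
\end{example}

\begin{example}[Damping the stepsizes]
Any sampling can be made safe by taking shorter steps in the rare blocks. Suppose that
$\sum_i\delta_i<+\infty$. For $i\geq m$ we have $r_i\geq1/\sum_{j\geq m}\delta_j$, and so
$\sum_{i\geq m}\delta_ir_i^{4/3}\geq(\sum_{j\geq m}\delta_j)^{-1/3}$. These tails do not tend
to zero, hence \ref{C} holds. For a power law $p_i\propto i^{-a}$ less damping is enough. If
$\delta_i\asymp(\log i)^b/i$ with $b\geq0$, then $r_i\asymp(\log i)^{-b}$, and \ref{C} holds if
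and only if $b\leq3$.
\end{example}

\begin{example}[Linear inverse problems]
Let $\mathsf A$ be a bounded linear operator from $\ell^2$ to a Hilbert space, with
$\mathsf A\mathsf e_i\neq0$ for all $i$, and let $f(x)=\norm{\mathsf Ax-b}^2/2$. Use a serial
sampling and $\gamma_i=\delta/\norm{\mathsf A\mathsf e_i}^2$ with $0<\delta<2$. By
Fact~\ref{f:basic}\ref{f:ii} and Lemma~\ref{l:basic}\ref{b:i}, $B_n\leq V_n$, so the values
$F(x^n)$ are nonincreasing. For the sparse recovery problem of \cite{DDD04}, where
$h=\lambda\norm{\cdot}_1$ with $\lambda>0$, this gives $\norm{x^n}\leq F(x^0)/\lambda$. Hence
Theorem~\ref{thm:free}\ref{fr:c} shows that $F(x^n)\to F_*$ almost surely, for all
probabilities $p_i>0$. If the minimizer is unique, boundedness and weak lower semicontinuity
also give almost sure weak convergence to it. For nonnegative least squares the sublevel sets
may be unbounded and the infimum need not be attained. There, Theorem~\ref{thm:suff} gives
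$F(x^n)\to F_*$ for every sampling that satisfies \ref{C}.
\end{example}

\end{document}
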